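\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\Tt}{\widetilde{T}}
\newcommand{\Xt}{\widetilde{X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\size}{size}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{A short proof of subpolynomial trace reconstruction for random strings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Holden, Pemantle, Peres and Zhai proved that a uniformly random string of $n$
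bits can be recovered in time $n^{1+o(1)}$ from $\exp(O(\log^{1/3}n))$ outputs
of an insertion-deletion channel, for any fixed noise rates. We give a short
proof of this theorem, running time included, which quotes only standard
concentration inequalities.

We align the traces crudely, to within a power of $\log n$. A geometric series
then inverts the channel on short words, and a word that is locally unique in
the input lets us compute expectations as if the alignment were exact. Each bit
is recovered as the sign of an explicit statistic.
\end{abstract}

\section{Introduction}

Estimation from noisy samples is especially difficult when the noise hides
which part of a sample came from which part of the source. A basic example is
the {\bf insertion-deletion channel} with parameters $q,q'\in[0,1)$. In front
of each bit of an input string $\x$, the channel places $v$ fresh uniform bits
with probability $(1-q')(q')^v$, where $v\ge0$. It then removes every bit, old
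or new, with probability $q$. All choices are independent, and the string that
remains is a {\bf trace} of $\x$. In {\bf trace reconstruction} one wants to
find $\x$ from as few independent traces as possible. The input may be
arbitrary (the worst case) or uniformly random (the average case).

This paper gives a new proof of the following average case result.

\begin{theorem}[Holden, Pemantle, Peres and Zhai \cite{HPPZ}]\label{thm:main}
For all $q,q'\in[0,1)$ there are a constant $M$ and an algorithm that, with
probability $1-o(1)$, recovers a uniformly random string of $n$ bits from
$\lceil\exp(M\log^{1/3}n)\rceil$ traces. The algorithm takes time $n^{1+o(1)}$.
\end{theorem}

Most of the work in \cite{HPPZ} goes into locating an input position, in a
small fraction of the traces, to within $O(\log^{1/3}n)$. True and false matches
are both rare at this accuracy, and their probabilities must be compared. The
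shift that remains is then carried through a complex-analytic estimate, and the
algorithm deals with it by simulation and linear programming.

We need none of these steps. We use one alignment test, with so much slack that
it succeeds everywhere in every trace, and we apply complex analysis only to
traces with a known starting point. The resulting algorithm is deterministic
and takes time $n\exp(O(\log^{1/3}n))$. We make no effort to keep $M$ small.

Section~\ref{sec:related} reviews earlier work, Section~\ref{sec:problem} makes
the problem precise, and Section~\ref{sec:outline} sketches the argument. After
the notation of Section~\ref{sec:notation}, the three ingredients are proved in
Sections~\ref{sec:align}--\ref{sec:bit} and assembled in
Section~\ref{sec:proof}.

\section{Related work}\label{sec:related}

Batu, Kannan, Khanna and McGregor \cite{BKKM} reconstructed random strings for
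deletion probability $O(1/\log n)$. Holenstein, Mitzenmacher, Panigrahy and
Wieder \cite{HMPW} used polynomially many traces for small constant $q$, and
Peres and Zhai \cite{PZ} used $\exp(O(\log^{1/2}n))$ traces for $q<1/2$, both
without insertions. The sample bound in Theorem~\ref{thm:main} first appeared in
\cite{HPP}; the proof was simplified and the running time added in \cite{HPPZ}.
Rubinstein \cite{R23} lowered the sample bound to
$\exp(\widetilde O(\log^{1/5}n))$, by an argument that takes the alignment
lemmas of \cite{HPPZ} as input.

For worst case strings and the deletion channel, De, O'Donnell and Servedio
\cite{DOS} and Nazarov and Peres \cite{NP} proved the bound $\exp(O(n^{1/3}))$,
and Chase \cite{Chase} improved it to $\exp(\widetilde O(n^{1/5}))$. Burudgunte,
Valiant and Wang \cite{BVW} recently obtained a quasipolynomial bound, which was
sharpened in \cite{OAI}.

We use no theorem from these papers, but we borrow several ideas. Alternating
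alignment with the recovery of one bit is the scheme of \cite{PZ,HPPZ}. Our test
is a crude relative of the block correlation test of \cite{HPPZ}, from which we
also take the step-by-step description of the channel and the idea of choosing
one usable short word in a stretch of length $O(\log n)$. Distinctive words
serve as landmarks already in \cite{HMPW,PZ}, where they are sought verbatim in
the trace. Chen, De, Lee, Servedio and Sinha \cite{CDLSS} showed that the
occurrences of a word in the \emph{input} can be counted from traces at any
deletion rate. Related estimators appear in \cite{Chase}, and Rubinstein
\cite{R24} constructed signed estimators that also allow insertions.
Lemma~\ref{lem:word} is an operator form of this principle.
Lemma~\ref{lem:exact} is an explicit form of the argument of \cite{DOS,NP}, in
which Carleman's classical device of a damping factor replaces the appeal to
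Borwein and Erd\'elyi \cite{BE}. Finally, an induction that moves the starting
point of the trace away from the unknown bit is also used, with a different
inductive step, in \cite{BVW}. Our contribution is to show that inverting the
channel on locally unique words makes accurate alignment unnecessary.

\section{The trace reconstruction problem}\label{sec:problem}

We write bits as $\pm1$ and put $\x(i:j)=(x_i,\dots,x_j)$. The goal is to
recover $\x(1:n)$. The parameters $q,q'$ are known, and time is counted in
arithmetic operations.

The input may stop at $x_n$. In that case we pad the input and its traces with
the number $0$. As in the formal definition in \cite{HPPZ}, we also allow the
input to continue with an arbitrary infinite tail of bits. We prove that if
$\x(1:n)$ is uniform and the tail is any function of $\x(1:n)$, then the
algorithm fails with probability $O(1/n)$, uniformly in that function. Choosing
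a nearly worst tail for each prefix and applying Markov's inequality then gives
the formulation of \cite{HPPZ}: for all but an $o(1)$ fraction of prefixes, the
algorithm succeeds with probability $1-o(1)$ whatever the tail is.

\section{Outline of proof}\label{sec:outline}

Throughout, $n$ is large, implicit constants depend only on $q$ and $q'$, and
\[ L:=\lceil 2\log^{1/3}n\rceil . \]
We may use $e^{O(L)}$ traces, so any fixed power of $L$ is a negligible cost.
Suppose that $\x(1:k)$ is known and we want $x_{k+1}$.
\begin{enumerate}
\item A correlation test finds input position $k-L^{22}$ in every trace, with
  error $O(L^{20})$.
\item Near $k$, every stretch of $L^3$ known bits contains an {\bf anchor}: a
  word of length $L$ that occurs only once among the last $2L^{22}$ known bits.
\item If a trace starts at a known position within $3L^3$ of $k$, a linear
  statistic bounded by $e^{O(L)}$ reveals $x_{k+1}$ in expectation. We can also
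  imitate, in expectation, the instruction ``continue only if the next $L$ bits
  of the input spell $\w$''. Let $\w$ be an anchor, and sum over all places in
  the trace where it might be. Only the true location contributes, so in effect
  the trace restarts at the end of the anchor. A bounded number of restarts
  brings us within $3L^3$ of $k$.
\end{enumerate}

\section{Notation for the channel and its Markov property}\label{sec:notation}

Think of the channel as a reading head, whose position is the number of input
bits it has consumed. It repeatedly takes a fresh bit (with probability $q'$) or
the next input bit, and writes this bit with probability $1-q$. Ignore the fresh
bits that are not written. The remaining steps are independent, and each is a
{\bf deletion}, an {\bf insertion} or a {\bf copy}, with respective
probabilities
\[ a=\frac{q(1-q')}{1-qq'},\qquad b=\frac{q'(1-q)}{1-qq'},\qquad c=1-a-b>0 . \]
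The sequence of step types is the {\bf pattern}; it is independent of $\x$. Once
a finite input is exhausted, we let the steps continue, with insertions and
copies writing $0$.

Let $\y=(y_1,y_2,\dots)$ be the trace, and let $g(j)$ be the position of the
head just after $y_j$ is written. If $y_j$ is a copy, then $y_j=x_{g(j)}$. For
fixed $\x$, let $\P_t$ and $\E_t$ refer to the channel started at $g(0)=t$. The
observed traces have $g(0)=0$. The strong Markov property says that, given $\x$
and the history up to a bounded stopping time $\tau$, the suffix
$(y_{\tau+1},y_{\tau+2},\dots)$ has law $\P_{g(\tau)}$.

The symbols $y_j$ are copies independently with probability $c/(1-a)\ge c$. The
increments of $g$ are nonnegative and i.i.d., with exponential tails and mean
$\mu=(a+c)/(1-a)>0$. By Bernstein's inequality, for $u>0$,
\begin{equation}\label{eq:bernstein}
  \P_t\big(|g(j)-t-\mu j|\ge u\big)\le 2e^{-\Omega(u^2/(j+u))}.
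\end{equation}

For fixed $\x$, define four operators on bounded functions
$f\colon\{0,1,\dots\}\to\mathbb C$:
\begin{align*}
  Tf(t)&=f(t+1), & Xf(t)&=x_{t+1}f(t+1),\\
  \Tt f(t)&=\E_t[f(g(1))], & \Xt f(t)&=\E_t[y_1f(g(1))].
\end{align*}
Thus $T$ skips an input bit and $X$ reads one, while $\Tt$ and $\Xt$ do the same
in the trace. All four are contractions in the supremum norm. Conditioning on
the first step gives $\Tt=aT\Tt+b+cT$ and, since an inserted symbol has mean
zero, $\Xt=aT\Xt+cX$. Hence
\begin{equation}\label{eq:channel}
  \Tt=G(b+cT),\qquad \Xt=cGX,\qquad\text{where } G:=(1-aT)^{-1}.
\end{equation}

\begin{definition}
A {\bf statistic} is a real polynomial $P$ in the noncommuting letters $\Tt$ and
$\Xt$. Its {\bf size} is the largest of its degree, its number of monomials, and
the sum of the absolute values of its coefficients. Its value $P[\y]$ on a trace
is obtained by replacing each monomial $A_1\cdots A_r$ by the product of those
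$y_j$ for which $A_j=\Xt$.
\end{definition}

We also regard $P$ as an operator. Writing $\1$ for the constant function, the
Markov property gives
\[ (P\1)(t)=\E_t\,P[\y]. \]
Both $|P[\y]|$ and the operator norm $\|P\|$ are at most $\size(P)$. Statistics
can be added, multiplied and evaluated in time polynomial in their sizes.

\section{A crude alignment rule}\label{sec:align}

Let $\lambda=L^{12}$, $\ell=L^{20}$ and $n'=\lceil 2n/\mu\rceil$. For
$2\mu\ell<m\le n-\lambda$ and $\ell\le j\le n'$, define the {\bf score}
\[ Z(m,j):=\sum_{r=0}^{\ell-1}\ \sum_{i:\,|i-(m-\mu r)|\le\lambda} y_{j-r}\,x_i . \]
Set $\tau_m=0$ for $0\le m\le2\mu\ell$. For $2\mu\ell<m\le n-\lambda$, let
$\tau_m$ be the least $j\ge\max(\tau_{m-1},\ell)$ such that $Z(m,j)\ge c\ell/4$
or $j=n'$.

For fixed $\x$, each $\tau_m$ is a bounded stopping time, and finding it
requires no knowledge of the input beyond $x_{m+\lambda}$. Every evaluation of
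the score advances $m$ or $j$, so all the $\tau_m$ together take time
$nL^{O(1)}$ to compute.

\begin{lemma}\label{lem:align}
With probability $1-e^{-\Omega(L^4)}$ over $\x$ and the trace,
$|g(\tau_m)-m|\le2\mu\ell$ for all $0\le m\le n-\lambda$.
\end{lemma}

We use Bonami's inequality \cite[Theorem 9.21]{OD}: a polynomial $f$ of degree
at most two in independent uniform signs satisfies $\|f\|_p\le(p-1)\|f\|_2$ for
$p\ge2$. By Markov's inequality, $\P(|f|>ep\|f\|_2)\le e^{-p}$.

\begin{proof}
By \eqref{eq:bernstein}, Hoeffding's inequality and a union bound (note that
$n\le e^{L^3}$), the following holds with probability $1-e^{-\Omega(L^4)}$. We
have $g(n')\ge n$, and for every $\ell\le j\le n'$, at least $c\ell/2$ of
$y_{j-\ell+1},\dots,y_j$ are copies and
\begin{equation}\label{eq:drift}
  |g(j)-g(j-r)-\mu r|\le\lambda/3\qquad(0\le r\le\ell).
\end{equation}
Condition on a pattern with these properties.

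Consider a score $Z(m,j)$ with $g(j)<n$. The term $y_{j-r}x_i$ equals $1$ if
$y_{j-r}$ was copied from position $i$. Otherwise it is a product of two
independent uniform signs. So the mean of the score counts the terms of the
first kind, and \eqref{eq:drift} gives
\[ \E Z(m,j)\ge c\ell/2\ \text{ if }|g(j)-m|\le\lambda/2,\qquad
   \E Z(m,j)=0\ \text{ if }|g(j)-m|>2\lambda . \]
No input bit is copied twice, so each product of two distinct signs occurs at
most twice. The variance is therefore at most $2\ell(2\lambda+1)$, and $c\ell/4$
is $\Omega(L^4)$ standard deviations. By Bonami's inequality and a union bound,
with probability $1-e^{-\Omega(L^4)}$ all these scores differ from their means
by less than $c\ell/4$. Assume that they do.

The claim is trivial for $m\le2\mu\ell$. For larger $m$, let $j_m$ be the first
$j$ with $g(j)\ge m$. Then $j_m\le n'$, and \eqref{eq:drift} gives $j_m>\ell$ and
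$g(j_m)\le m+\lambda/2<n$. Thus $Z(m,j_m)\ge c\ell/4$, and by induction
$\tau_m\le j_m$. It follows that $g(\tau_m)<n$ and $Z(m,\tau_m)\ge c\ell/4$,
which forces $|g(\tau_m)-m|\le2\lambda\le2\mu\ell$.
\end{proof}

\section{Good strings}\label{sec:good}

\begin{definition}
Let $W_k=\{i\ge1: k-2L^{22}<i\le k\}$. A {\bf $k$-anchor} is a word of length $L$
that occurs exactly once as a block of consecutive bits of $\x(W_k)$. We call
$\x$ {\bf good} if, for every $k\le n$ and every interval $I\subseteq W_k$ of
$L^3$ positions, $\x(I)$ contains a $k$-anchor.
\end{definition}

\begin{lemma}\label{lem:good}
The string $\x$ is good with probability $1-O(1/n)$.
\end{lemma}

\begin{proof}
Fix $k$ and $I$, and cut $I$ into $L^2$ blocks of length $L$. If no block is a
$k$-anchor, then each occurs at a second location in $W_k$. There are at most
$(2L^{22})^{L^2}$ choices of these locations. Each choice imposes, for every
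$i\in I$, an equation $x_i=x_{i'}$ with $i'\ne i$. The graph formed by the edges
$\{i,i'\}$ has $v\ge L^3$ vertices, none isolated, and so it has at most $v/2$
components. Hence the equations hold with probability at most
$2^{-v/2}\le2^{-L^3/2}\le n^{-4\log2}$. Since $4\log 2>2$, a union bound over the
$n^{1+o(1)}$ choices of $k$, $I$ and the locations finishes the proof.
\end{proof}

\section{Reconstruction from crudely aligned traces}\label{sec:bit}

In this section $\x$ and $0\le k<n$ are fixed. We say that a statistic $P$
{\bf predicts from $t$} if
\[ x_{k+1}\,(P\1)(t)\ge1 . \]

\begin{proposition}\label{prop:predict}
Suppose that $\x$ is good, $0\le m\le k$ and $k-m\le L^{22}$. Given $m$ and
$\x(1:k)$, one can compute in time $e^{O(L)}$ a statistic of size $e^{O(L)}$
that predicts from $m$. If $k-m=L^{22}$, then it predicts from every $t\ge0$
with $|t-m|\le L^{21}/4$.
\end{proposition}

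The proposition rests on two lemmas, which hold for every input. The first
treats starting points close to $k$.

\begin{lemma}\label{lem:exact}
Suppose that $0\le m\le k$ and $k-m\le3L^3$. Given $m$ and $\x(1:k)$, one can
compute in time $e^{O(L)}$ a statistic of size $e^{O(L)}$ that predicts from $m$.
\end{lemma}

For a word $\w\in\{\pm1\}^L$, define the contraction
\[ A_\w:=\frac{T+w_1X}{2}\cdots\frac{T+w_LX}{2}. \]
For $t+L\le n$, the value $A_\w f(t)$ is $f(t+L)$ if $\x(t+1:t+L)=\w$, and is $0$
otherwise. The second lemma says that this test on the input can be carried out
on the trace.

\begin{lemma}\label{lem:word}
Given $\w\in\{\pm1\}^L$ and $\eps\in(0,1)$, one can compute a statistic $B$ such
that $\|A_\w-B\|\le\eps$ for every input. Its size and the time taken are
$(e^L/\eps)^{O(1)}$.
\end{lemma}

We first show how the lemmas give the proposition.

\begin{proof}[Proof of Proposition~\ref{prop:predict}]
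If $k-m\le3L^3$, apply Lemma~\ref{lem:exact}. Otherwise $3D<k-m\le3LD$, where
$D=L^i$ for an integer $3\le i\le21$. By induction on $i$ we construct a
statistic that predicts from every $t\ge0$ with $|t-m|\le D/4$.

Since $\x$ is good, a direct search finds a $k$-anchor $\w=\x(s+1:s+L)$ with
$k-2D\le s\le k-D-L$. The induction hypothesis, or Lemma~\ref{lem:exact},
provides a statistic $P_0$ of size $e^{O(L)}$ that predicts from $s+L$. Let
$J=\lfloor(k-m-D/2)/\mu\rfloor$, and consider
\begin{equation}\label{eq:restart}
  x_{k+1}\sum_{j=0}^J(\Tt^jA_\w P_0\1)(t)
  =\E_t\sum_{j=0}^J x_{k+1}\,(A_\w P_0\1)(g(j)).
\end{equation}
The mean of $g(J)$ is within $D/4+\mu$ of $k-D/2$. As $J=O(LD)$ and $D\ge L^3$,
\eqref{eq:bernstein} shows that the event
\[ H:=\{k-D\le g(J)\le k-L\} \]
has probability $1-e^{-\Omega(L^2)}$.

On $H$, the positions $g(j)+1,\dots,g(j)+L$ lie in $W_k$ for all $j\le J$.
Because $\w$ is a $k$-anchor, the $j$th term on the right of \eqref{eq:restart}
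vanishes unless $g(j)=s$, in which case it is at least $1$. Since $t<s\le k-D$,
such a $j\le J$ exists on $H$ whenever $x_s$ is copied, and $x_s$ is copied with
probability at least $c$. Off $H$, each term is at most $\size(P_0)$ in absolute
value. So \eqref{eq:restart} is at least
\[ c-\big(1+(J+1)\size(P_0)\big)\,e^{-\Omega(L^2)}\ge 3c/4 . \]

Now take $B$ from Lemma~\ref{lem:word} with $\eps=c/(4(J+1)\size(P_0))$.
Replacing $A_\w$ by $B$ changes \eqref{eq:restart} by at most $c/4$. Hence
\[ P:=\frac2c\sum_{j=0}^J\Tt^jBP_0 \]
predicts from $t$, and it does not depend on $t$. Its size and the additional
computing time are $(e^L\size(P_0))^{O(1)}$. The induction has a bounded number
of steps, so both remain $e^{O(L)}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:word}}

Define the following statistics of degree at most one, where $\sigma=\pm1$:
\[ V:=\frac{a(1-\Tt)}{1-b},\qquad
   U_\sigma:=\frac12\Big(\frac{\Tt-b}{1-b}+\sigma\,\frac{1-a}{c}\,\Xt\Big). \]
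From \eqref{eq:channel} and the identity $c+ab=(1-a)(1-b)$ we get
\[ V=aG(1-T),\qquad 1-V=(1-a)G,\qquad U_\sigma=(1-V)\,\frac{T+\sigma X}{2}. \]
In particular $V=v(T)$, where $v(z)=(a-az)/(1-az)$. If $|z|\le1$, then $az$ is
strictly closer to $a$ than to $1$, so $|v(z)|<1$. Therefore $v$ is analytic and
$|v|\le\eta^2$ on a closed disk of radius greater than $1$, for some constant
$\eta\in(0,1)$. By Cauchy's estimate, the absolute values of the Taylor
coefficients of $v^j$ sum to $O(\eta^{2j})$. Thus $\|V^j\|=O(\eta^{2j})$, and
expanding $(1-V)^{-1}$ in each factor of $A_\w$ gives
\[ A_\w=\sum_{j_1,\dots,j_L\ge0}V^{j_1}U_{w_1}\cdots V^{j_L}U_{w_L}. \]
Let $B$ be the sum of the terms with $j_1+\dots+j_L\le r$. Then
\[ \|A_\w-B\|\le e^{O(L)}\eta^r\sum_{j_1,\dots,j_L\ge0}\eta^{j_1+\dots+j_L}
   =e^{O(L)}\eta^r, \]
which is at most $\eps$ for some $r=O(L+\log(1/\eps))$. The statistic $B$ is a
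sum of at most $2^{r+L}$ products, each with at most $r+L$ factors from
$\{V,U_1,U_{-1}\}$. Its size and the time needed to expand it are therefore
$e^{O(r+L)}$. \qed

\subsection{Proof of Lemma~\ref{lem:exact}}

Let $d=k-m$, and form the generating functions of the known and unknown bits,
\[ K(z):=\sum_{0\le j<d}x_{m+1+j}z^j,\qquad Q(z):=\sum_{j\ge0}x_{k+1+j}z^j . \]
For $|z|<1$ we have $K(z)+z^dQ(z)=((1-zT)^{-1}X\1)(m)$. By \eqref{eq:channel},
\[ (c+bz)-(z-a)\Tt=(c+ab)\,G\,(1-zT). \]
If also $|z-a|<|c+bz|$, we can invert the left side by a geometric series.
Applying the inverse to $\Xt\1=cGX\1$ yields
\begin{equation}\label{eq:gf}
  K(z)+z^dQ(z)=\sum_{j\ge0}\gamma_j(z)\,(\Tt^j\Xt\1)(m),\qquad
  \gamma_j(z):=\frac{c+ab}{c}\,\frac{(z-a)^j}{(c+bz)^{j+1}} .
\end{equation}
We will recover $Q(0)=x_{k+1}$ from the values of $Q$ on a short arc where
\eqref{eq:gf} is valid and $z^d$ is not too small.

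\medskip\noindent\emph{Reduction to an arc.}
Put
\[ z=z(u):=(1-L^{-2})\,\frac{u(1+u)}2,\qquad F(u):=(1-u)^2Q(z(u)). \]
The function $F$ is analytic near the closed unit disk, and $F(0)=x_{k+1}$. For
$u=e^{\mathrm i\theta}$ with $|\theta|\le\pi$ we have
$1-|z|\ge1-\cos(\theta/2)\ge|1-u|^2/8$. Since $|Q(z)|\le1/(1-|z|)$, this gives
$|F|\le8$ on the unit circle.

Let $\alpha=c/(3L)$, $\beta=\cos(\alpha/2)$ and $\nu=\lceil16/\alpha^2\rceil$.
Let $C$ be the Chebyshev polynomial of degree $2\nu$. It is even, has leading
coefficient $2^{2\nu-1}$, is bounded by $1$ on $[-1,1]$, and satisfies
$|C(s)|\le(s+\sqrt{s^2-1})^{2\nu}$ for $s\ge1$. Because
$\cos^2(\theta/2)=(u+2+u^{-1})/4$, the function
\[ h(u):=2\beta^{2\nu}u^\nu\,C\big(\cos(\theta/2)/\beta\big) \]
is a polynomial in $u$ of degree $2\nu$ with $h(0)=1$. The bounds on $C$ give
\begin{align*}
  |h(u)|&\le2\beta^{2\nu}\le2e^{-\nu\alpha^2/4}<1/24
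     &&\text{if }\alpha\le|\theta|\le\pi,\\
  |h(u)|&\le2(1+\sin(\alpha/2))^{2\nu}\le2e^{\nu\alpha}=e^{O(L)}
     &&\text{if }|\theta|\le\alpha.
\end{align*}
The mean of $hF$ over the unit circle is $h(0)F(0)=x_{k+1}$. Consequently
\begin{equation}\label{eq:arc}
  \Big|x_{k+1}-\frac1{2\pi}\int_{-\alpha}^{\alpha}h(u)(1-u)^2Q(z)\,d\theta\Big|
  \le\frac13 .
\end{equation}

\medskip\noindent\emph{Estimates on the arc.}
For $|\theta|\le\alpha$ we have
\[ |z|\ge1-2L^{-2},\qquad \Re z\le1-L^{-2},\qquad |\Im z|\le\frac{c}{2L}. \]
The first bound and $d\le3L^3$ give $|z|^{-d}=e^{O(L)}$. Since $z=1-o(1)$ and
$1-a\ge c$, we also have $\Re z-a\ge c/2$, and so
$|z-a|\le\Re z-a+(\Im z)^2/c$. Therefore
\[ |c+bz|-|z-a|\ge(1-b)(1-\Re z)-\frac{(\Im z)^2}{c}\ge\frac{3c}{4L^2}. \]
So \eqref{eq:gf} is valid on the arc. As $c\le|c+bz|\le1$, we get
$|\gamma_j(z)|=O(e^{-3cj/(4L^2)})$, and the terms with $j\ge L^4$ contribute
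$e^{-\Omega(L^2)}$ to \eqref{eq:gf}.

\medskip\noindent\emph{The statistic.}
Taking real parts coefficient by coefficient, set
\[ P:=\frac1\pi\Re\int_{-\alpha}^{\alpha}h(u)(1-u)^2z^{-d}
   \Big(\sum_{0\le j<L^4}\gamma_j(z)\,\Tt^j\Xt-K(z)\Big)\,d\theta . \]
This statistic depends only on known bits and has size $e^{O(L)}$. By
\eqref{eq:gf} and \eqref{eq:arc},
\[ |(P\1)(m)-2x_{k+1}|\le\tfrac23+e^{O(L)-\Omega(L^2)}=\tfrac23+o(1). \]
The integrands that define its coefficients are $e^{O(L)}$, and so are their
derivatives in $\theta$ (the $O(L^2)$ coefficients of $h$ are bounded by its
maximum on the circle). Riemann sums with $e^{O(L)}$ points thus give the
coefficients with total error $o(1)$, and the computed statistic predicts
from $m$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Let $S=e^{O(L)}$ be the bound on the size in Proposition~\ref{prop:predict}, and
take $N=\lceil4S^2\log n\rceil=\exp(O(\log^{1/3}n))$ traces. For
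$k=0,1,\dots,n-1$, the algorithm does the following, with the bits found so far
in place of $\x(1:k)$.
\begin{enumerate}
\item Put $m=\max(0,k-L^{22})$ and compute $\tau_m$ in each trace. Only known
  bits are needed, since either $m=0$ or $m+\lambda\le k$.
\item Compute the statistic $P$ of Proposition~\ref{prop:predict}. If a required
  anchor does not exist, give up.
\item Add up the values of $P$ on the $N$ suffixes
  $(y_{\tau_m+1},y_{\tau_m+2},\dots)$, and output the sign of the sum as
  $x_{k+1}$.
\end{enumerate}
The first step takes time $NnL^{O(1)}$ over the whole run, and the other two
take time $e^{O(L)}$ for each $k$. The total is $ne^{O(L)}=n^{1+o(1)}$.

To bound the probability of error, imagine that every round is supplied with the
true bits $\x(1:k)$. This run agrees with the real one up to and including the
first mistake, so it is enough to show that it makes none. By
Lemmas~\ref{lem:align} and~\ref{lem:good}, outside an event of probability
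$Ne^{-\Omega(L^4)}+O(1/n)=O(1/n)$, the string $\x$ is good and the conclusion of
Lemma~\ref{lem:align} holds for all $N$ traces. In that case every round has the
property
\begin{equation}\label{eq:success}
  P\text{ is defined and predicts from each of the $N$ positions }g(\tau_m).
\end{equation}
Indeed, either $m=0=g(\tau_m)$, or $k-m=L^{22}$ and
$|g(\tau_m)-m|\le2\mu L^{20}\le L^{21}/4$.

Now fix $k$, and condition only on $\x$ and on the $N$ positions $g(\tau_m)$.
These determine $P$ and whether \eqref{eq:success} holds. By the strong Markov
property, the $N$ suffixes are independent, with laws $\P_{g(\tau_m)}$. If
\eqref{eq:success} holds, the values of $x_{k+1}P$ on these suffixes lie in
$[-S,S]$ and have means at least $1$. By Hoeffding's inequality, their sum is
positive except with probability $e^{-N/(2S^2)}\le n^{-2}$. A union bound over
$k$ shows that the algorithm fails with probability $O(1/n)$. None of the
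estimates depends on the tail of $\x$, so the theorem holds in the form given in
Section~\ref{sec:problem}. \qed

\begin{thebibliography}{CDLSS21}

\bibitem[BKKM04]{BKKM}
T.~Batu, S.~Kannan, S.~Khanna and A.~McGregor.
Reconstructing strings from random traces. In \emph{SODA}, 2004.

\bibitem[BE97]{BE}
P.~Borwein and T.~Erd\'elyi.
Littlewood-type problems on subarcs of the unit circle.
\emph{Indiana Univ. Math. J.} 46, 1997.

\bibitem[BVW26]{BVW}
A.~Burudgunte, P.~Valiant and H.~Wang.
Quasipolynomial trace reconstruction. arXiv:2607.04073, 2026.

\bibitem[Cha21]{Chase}
Z.~Chase.
Separating words and trace reconstruction. In \emph{STOC}, 2021.

\bibitem[CDLSS21]{CDLSS}
X.~Chen, A.~De, C.~H.~Lee, R.~A.~Servedio and S.~Sinha.
Polynomial-time trace reconstruction in the smoothed complexity model.
In \emph{SODA}, 2021. arXiv:2008.12386.

\bibitem[DOS19]{DOS}
A.~De, R.~O'Donnell and R.~A.~Servedio.
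Optimal mean-based algorithms for trace reconstruction.
\emph{Ann. Appl. Probab.} 29(2):851--874, 2019.

\bibitem[HPP18]{HPP}
N.~Holden, R.~Pemantle and Y.~Peres.
Subpolynomial trace reconstruction for random strings and arbitrary deletion
probability. In \emph{COLT}, 2018.

\bibitem[HPPZ19]{HPPZ}
N.~Holden, R.~Pemantle, Y.~Peres and A.~Zhai.
Subpolynomial trace reconstruction for random strings and arbitrary deletion
probability. \emph{Math. Stat. Learn.} 2, 2019. arXiv:1801.04783.

\bibitem[HMPW08]{HMPW}
T.~Holenstein, M.~Mitzenmacher, R.~Panigrahy and U.~Wieder.
Trace reconstruction with constant deletion probability and related results.
In \emph{SODA}, 2008.

\bibitem[NP17]{NP}
F.~Nazarov and Y.~Peres.
Trace reconstruction with $\exp(O(n^{1/3}))$ samples.
In \emph{STOC}, 2017. arXiv:1612.03599.

\bibitem[O'D14]{OD}
R.~O'Donnell.
\emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

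\bibitem[Ope26]{OAI}
OpenAI.
A latest-anchor induction with spectrally compact masks for worst-case trace
reconstruction. Preprint, \url{https://github.com/openai/math}, October 2026.

\bibitem[PZ17]{PZ}
Y.~Peres and A.~Zhai.
Average-case reconstruction for the deletion channel: subpolynomially many
traces suffice. In \emph{FOCS}, 2017. arXiv:1708.00854.

\bibitem[Rub23]{R23}
I.~Rubinstein.
Average-case to (shifted) worst-case reduction for the trace reconstruction
problem. In \emph{ICALP}, 2023. arXiv:2207.11489.

\bibitem[Rub24]{R24}
I.~Rubinstein.
The quasi-probability method and applications for trace reconstruction.
arXiv:2410.11980, 2024.

\end{thebibliography}

\end{document}
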